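# Logit Kumaraswamy ARMA models with unknown endpoints: how the plug-in likelihood can fail, and a remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kumaraswamy autoregressive moving average (KARMA) models whose support $(a,b)$ must be estimated. We consider stationary, ergodic, causal and invertible models of any order, with logit link, no covariates and a fractional moment on the logit scale. The signs of the ARMA weights determine whether the sample extremes approach the endpoints at polynomial, quasi-polynomial or stretched exponential speed. Consistent endpoint estimates can nevertheless make the conditional maximum likelihood estimator inconsistent. For example, take a moving average model with nonnegative coefficients, and widen the sample range by $n^{-k}$ on each side, for any $k>0$. Over a compact invertible parameter set containing an independent model, all estimated moving average coefficients then converge almost surely to zero. Under a second moment condition and at an interior parameter, we show that a screened likelihood attains the inverse Fisher information of the model with known endpoints. It needs neither endpoint, unless all autoregressive weights are nonnegative, in which case it needs $a$.

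**Keywords:** ARMA; Double bounded data; Endpoint estimation; Inconsistency; Kumaraswamy distribution

## 1. Introduction

The distribution of Kumaraswamy (1980) has shape parameters $\varphi,\delta>0$, endpoints $a<b$, and survival function
$$P(\tilde Y>y)=\Big[1-\Big(\frac{y-a}{b-a}\Big)^{\varphi}\Big]^{\delta},\qquad a<y<b.$$
Bayer, Bayer and Pumi (2017) built the KARMA model on it by letting the conditional median follow an ARMA recursion. Their estimation procedure allows $a$ and $b$ to be replaced by consistent preliminary estimates. Their asymptotic theorem for the conditional maximum likelihood estimator (CMLE), however, is stated for known endpoints.

For independent data, unknown endpoints are a classical nonregular problem (Hall, 1982; Smith, 1985, 1994). The extremes of a Kumaraswamy sample approach $a$ and $b$ at the rates $n^{-1/\varphi}$ and $n^{-1/\delta}$. For bounded time series, recent likelihood theory keeps the support fixed (Barreto-Souza, 2026; Saulo et al., 2026). The closest work we know is Pierrot and Pinson (2023), who design online algorithms to track the upper bound of a generalized logit-normal autoregression. We know of no study of estimated endpoints in KARMA models.

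These models behave differently from independent samples. On the logit scale, the noise is additive near $a$ but multiplicative near $b$. Multiplicative recursions produce power tails (Kesten, 1973; Goldie, 1991), and sharp results exist for scalar recursions that are only asymptotically linear (Alsmeyer, 2016; Alsmeyer et al., 2023). A power tail on the logit scale puts observations extraordinarily close to an endpoint. A tiny endpoint error clips their logits, and the likelihood can penalize the clipping exponentially.

Our goal is to determine how closely the data locate the endpoints, what happens when estimates are plugged in, and how to avoid the damage. The remedy we give screens likelihood terms according to the size of past observations. That device comes from the self-weighted and tail-trimmed likelihoods of Ling (2007) and Hill (2015).

Section 2 states the assumptions and classifies the speed of the sample extremes. Section 3 treats the plug-in and screened estimators. Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

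## 2. The model and its sample extremes

Let $\sigma(x)=1/(1+e^{-x})$, $x^\pm=\max(\pm x,0)$, and
$$X_t=\log\frac{\tilde Y_t-a}{b-\tilde Y_t},\qquad h(x)=h_\varphi(x)=-\log\big(1-\sigma(x)^\varphi\big).$$
With the logit link and no covariates, the KARMA$(p,q)$ model is
$$P(X_t>x\mid\mathscr F_{t-1})=2^{-h(x)/h(\eta_t)},\qquad \eta_t=\alpha+\sum_{i=1}^p\phi_iX_{t-i}+\sum_{j=1}^q\theta_jr_{t-j},\tag{1}$$
where $r_t=X_t-\eta_t$ and $\mathscr F_t$ is generated by $(X_u,\eta_{u+1})_{u\le t}$. Thus $W_t=h(X_t)/h(\eta_t)$ is independent of $\mathscr F_{t-1}$, with $P(W_t>w)=2^{-w}$.

Put $\Phi(z)=1-\sum_i\phi_iz^i$ and $\Theta(z)=1+\sum_j\theta_jz^j$. The following is assumed throughout.

**Assumption A.** The polynomials $\Phi$ and $\Theta$ have degrees exactly $p$ and $q$, with $p+q\ge1$. They have no common zero and no zero in $|z|\le1$. The process $(X_t,\eta_t)_{t\in\mathbb Z}$ is strictly stationary and ergodic, and $E|X_t|^s<\infty$ for some $s>0$.

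Define the usual weights by
$$\frac{\Theta(z)}{\Phi(z)}=1+\sum_{j\ge1}\psi_jz^j,\qquad \frac{\Phi(z)}{\Theta(z)}=1-\sum_{j\ge1}\pi_jz^j.$$
Then
$$\eta_t=\frac{\alpha}{\Phi(1)}+\sum_{j\ge1}\psi_jr_{t-j}=\frac{\alpha}{\Theta(1)}+\sum_{j\ge1}\pi_jX_{t-j}.\tag{2}$$
Lemma 1(e) shows that a stationary ergodic solution with $E|X_t|<\infty$ exists if $\sum_{j\ge1}|\psi_j|<1$. One with $EX_t^2<\infty$ exists if $\sum_{j\ge1}|\psi_j|\le0.66$.

The first nonzero $\psi_j$ equals the first nonzero $\pi_j$. Hence every model has exactly one of three types:

- **Type I:** all $\psi_j\le0$.
- **Type II:** all $\pi_j\ge0$.
- **Type III:** some $\psi_j>0$ and some $\pi_k<0$.

Types II and III together are the models with some $\psi_j>0$.

Let $\tilde Y_{\min}$ and $\tilde Y_{\max}$ be the extremes of $\tilde Y_1,\dots,\tilde Y_n$, and write
$$\tilde Y_{\min}-a=(b-a)e^{-\Lambda_n^a},\qquad b-\tilde Y_{\max}=(b-a)e^{-\Lambda_n^b}.$$

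**Theorem 2.1.** *Under Assumption A, there are $0<c<C<\infty$ such that the following holds almost surely for all large $n$.*

| Type | Lower endpoint | Upper endpoint |
|---|---|---|
| I | $\Lambda_n^a\asymp\log^2n$ | $\Lambda_n^b\asymp\log^2n$ |
| II | $\Lambda_n^a\asymp\log n$ | $n^c\le\Lambda_n^b\le n^C$ |
| III | $n^c\le\Lambda_n^a\le n^C$ | $n^c\le\Lambda_n^b\le n^C$ |

In particular, in each of these serially dependent models, the sample maximum converges to $b$ faster than any power of $n$. The proof is in Appendix D.

## 3. Conditional likelihood inference

Let $\gamma=(\alpha,\phi^\top,\theta^\top,\varphi)^\top$, with true value $\gamma_0$. The parameter set $\Gamma\ni\gamma_0$ is compact. On it, $\varphi>0$ and $\Theta_\gamma$ has no zero in $|z|\le1$. Weights and polynomials written without $\gamma$ refer to $\gamma_0$.

The conditional log-density of $X_t$ is
$$l(x,\eta,\varphi)=\log\frac{(\log2)\,h_\varphi'(x)}{h_\varphi(\eta)}-(\log2)\frac{h_\varphi(x)}{h_\varphi(\eta)}.\tag{3}$$
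It differs from that of $\tilde Y_t$ by a Jacobian term that does not involve $\gamma$.

### 3.1. The plug-in estimator

Let $a_n\le a$ and $b_n\ge b$ be possibly random estimates, written as
$$a-a_n=(b-a)e^{-A_n},\qquad b_n-b=(b-a)e^{-B_n}.$$
A known endpoint corresponds to $A_n=\infty$ or $B_n=\infty$. Let $\widehat\gamma_n$ maximize over $\Gamma$ the conditional likelihood computed with $(a_n,b_n)$ in place of $(a,b)$. As in Bayer et al. (2017), the first $\max(p,q)$ errors are set to zero.

We describe the limit points of $\widehat\gamma_n$ through the shapes of large excursions. A **spike** is a real sequence $x=(x_0,x_1,\dots)$ such that $x_0>0$ and, for some numbers $w_i\ge0$,
$$x_i=w_ie_i^+-e_i^-,\qquad e_i=\sum_{j=1}^i\pi_jx_{i-j},\qquad i\ge1.\tag{4}$$
Spikes play a role like that of the tail process of Basrak and Segers (2009), although we do not need regular variation.

**Theorem 3.1.** *Let Assumption A hold with some $\psi_j>0$, and let $\Gamma$ contain a point with $\phi=0$ and $\theta=0$. There is $c>0$, depending only on the process and $\Gamma$, with the following property. Suppose that:*

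1. *almost surely, $L_n=\lfloor\min(A_n,B_n)\rfloor\to\infty$ and $L_n\le n^c$ for large $n$;*
2. *either $E|X_t|<\infty$, or $A_n\asymp B_n$ almost surely.*

*Then, almost surely, every limit point $(\gamma^*,A,B)\in\Gamma\times[1,\infty]^2$ of $(\widehat\gamma_n,A_n/L_n,B_n/L_n)$ satisfies*
$$\sum_{j=1}^i\pi_j(\gamma^*)\,\bar x_{i-j}\ \ge\ \min(\bar x_i,0)\tag{5}$$
*for every spike $x$ and every $i\ge1$. Here $\bar x_i=\max\{-A,\min(x_i,B)\}$.*

These constraints can exclude the true parameter.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, the following hold almost surely.*

*(i) If $B_n/A_n\to\infty$, in particular if $b$ is known, every limit point of $\widehat\gamma_n$ has $\pi_j(\gamma^*)\ge0$ for all $j$. The CMLE is then inconsistent in every model of Type III.*

*(ii) In a KARMA$(1,0)$ model with $\phi_1<0$, we have $\liminf\widehat\phi_1\ge-\limsup A_n/B_n$.*

*(iii) If $q\ge1$ and all $\phi_i,\theta_j\ge0$, then $\liminf|\widehat\gamma_n-\gamma_0|>0$. If also $p=0$, then $(\widehat\theta_1,\dots,\widehat\theta_q)\to0$.*

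Both results are proved in Appendix E, which also shows that the models in (iii) have Type III.

Two natural procedures satisfy conditions 1 and 2:

- **Widening the sample range.** In a Type III model, take $a_n=\tilde Y_{\min}-n^{-k}$ and $b_n=\tilde Y_{\max}+n^{-k}$, with $k>0$. By Theorem 2.1, these eventually lie outside $[a,b]$, and $A_n\sim B_n\sim k\log n$.
- **Squeezing data on $(0,1)$.** The transformation $y\mapsto\{(n-1)y+1/2\}/n$ of Smithson and Verkuilen (2006) amounts to $A_n=B_n=\log(2n-2)$.

Squeezing therefore destroys consistency in the models of (iii) even when the endpoints are known.

### 3.2. A screened estimator

Use the sample extremes without any margin:
$$\check X_t=\log\frac{\tilde Y_t-\tilde Y_{\min}}{\tilde Y_{\max}-\tilde Y_t}\in[-\infty,\infty].$$
For a Type II model, assume that $a$ is known and use it in place of $\tilde Y_{\min}$.

Put $K_n=(\log n)^{2/3}$ and $m_n=\lceil K_n^2\rceil$. Let $T_n$ consist of those $t\in(m_n,n]$ for which $\check X_t$ is finite and $|\check X_{t-j}|\le K_n$ for $1\le j\le m_n$. Let $\check\gamma_n$ maximize over $\Gamma$ the function
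$$\check Q_n(\gamma)=\sum_{t\in T_n}l\Big(\check X_t,\ \frac{\alpha}{\Theta_\gamma(1)}+\sum_{j=1}^{m_n}\pi_j(\gamma)\check X_{t-j},\ \varphi\Big).$$

Let $\eta_t(\gamma)$ be the last expression in (2) evaluated at $\gamma$, and put $\ell_t(\gamma)=l(X_t,\eta_t(\gamma),\varphi)$. With known endpoints, the Fisher information per observation is $I=E[\nabla\ell_t(\gamma_0)\nabla\ell_t(\gamma_0)^\top]$.

**Theorem 3.3.** *Let Assumption A hold with $EX_t^2<\infty$, and let $\gamma_0$ be interior to $\Gamma$. If the model has Type II, let $a$ be known. Then $I$ is finite and positive definite, and*
$$\sqrt n\,(\check\gamma_n-\gamma_0)\xrightarrow{\ \mathcal D\ }\mathcal N(0,I^{-1}).$$

The proof is in Appendix F.

## 4. Examples

Consider the KARMA$(0,1)$ model with $0<\theta_1<1$. Here $\sum|\psi_j|=\theta_1$, so a stationary ergodic solution with $E|X_t|<\infty$ exists. For this solution, under Theorem 3.1, the plug-in CMLE satisfies $\widehat\theta_1\to0$. The fitted model reports independence, however strong the true dependence.

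Bayer et al. (2017) simulate a KARMA$(1,1)$ model with $\phi_1=-0.5$ and $\theta_1=0.25$. It has $\psi_j=-0.25(-0.5)^{j-1}$, so it is of Type III and $\sum|\psi_j|=0.5$. A stationary ergodic solution with finite variance therefore exists. Suppose $b$ is known and $a_n=\tilde Y_{\min}-1/n$. Corollary 3.2(i) gives
$$\liminf(\widehat\phi_1+\widehat\theta_1)\ge0,$$
although the true value is $-0.25$. Theorem 3.3 applies to the same process with both endpoints unknown.

## 5. Conclusions

Consistency of the endpoint estimates, even at an arbitrarily fast polynomial rate, does not justify plugging them into a logit KARMA likelihood. The failure is not caused by a lack of information. Under the conditions of Theorem 3.3, the unknown endpoints cost nothing to first order.

Several questions remain open. The constraints (5) are only necessary, so they do not settle the consistency of the plug-in CMLE in Types I and II. We have not treated an unknown lower endpoint in Type II, other links, or covariates, and we have not identified the exponents in Theorem 2.1. All results are asymptotic. We have not studied the sample sizes at which the effects become visible.

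## Appendix

The positive constants $c$ and $C$ may change from line to line. Fix $\lambda_0<\lambda<1$ such that $\psi_j$, $\pi_j(\gamma)$ and the first three derivatives of $\pi_j(\gamma)$ are $O(\lambda_0^j)$, uniformly near $\Gamma$. For Theorem 2.1, take $\Gamma=\{\gamma_0\}$. Define
$$U_t=1+\sum_{j\ge1}\lambda^j|X_{t-j}|,\qquad \xi_t=1+W_t+|\log W_t|.$$
Then $U_t$ is finite and $\mathscr F_{t-1}$-measurable, and $U_{t+1}\le U_t+|X_t|$. The function $\eta_t(\gamma)$ and its first three derivatives are bounded by $CU_t$. Since $\xi_t$ has an exponential tail, $\xi_t=O(\log(2+|t|))$ almost surely.

### Appendix A. Lemma 1

*The following hold, uniformly for $\varphi$ in compact subsets of $(0,\infty)$.*

*(a) $h'(x)\asymp e^{-\varphi x^-}$ and $h(x)\asymp(1+x^+)e^{-\varphi x^-}$.*

*(b) $X_t=W_t\eta_t^+-\eta_t^-+\varepsilon_t$ with $|\varepsilon_t|\le C\xi_t$. Equivalently, $r_t=(W_t-1)\eta_t^++\varepsilon_t$.*

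*(c) $l(x,\eta,\varphi)\le C-c\,h(x)/h(\eta)$. Also, $l$ and each of its partial derivatives are bounded in modulus by $C(1+|x|)e^{C|\eta|}$.*

*(d) $|\nabla\ell_t(\gamma_0)|\le C\xi_t^2U_t$.*

*(e) Let $\Phi$ and $\Theta$ be as in Assumption A. If $k\ge1$ and $\|W_t-1\|_k\sum_{j\ge1}|\psi_j|<1$, then (1) has a stationary ergodic solution with $E|X_t|^k<\infty$. Here $\|W_t-1\|_1=1$ and $\|W_t-1\|_2<1.51$.*

**Proof.** (a) We have $1-\sigma^\varphi\asymp1-\sigma$ and $h'=\varphi\sigma^\varphi(1-\sigma)/(1-\sigma^\varphi)\asymp\sigma^\varphi$. Moreover, $h(x)=x+O(1)$ for $x\ge0$, and $h\asymp\sigma^\varphi$ for $x\le0$.

(b) The last two estimates give
$$h^{-1}(v)=v+\varphi^{-1}\log\min(v,1)+O(1),\qquad v>0.$$
Take $v=W_th(\eta_t)$. If $\eta_t\ge0$, then $v=W_t\eta_t+O(W_t)$ and $v\ge W_th(0)$. If $\eta_t<0$, then $v\le CW_t$ and $\log\min(v,1)=\log v+O(v)=\varphi\eta_t+O(\xi_t)$. Both cases give the claim.

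(c) With $Z=(\log2)h(x)/h(\eta)$, we have $l=\log\{h'(x)/h(x)\}+\log Z-Z\le C-Z/2$.

Next put $u(x)=\log(1+e^{-x})$ and $G(y)=-\log(1-\exp(-e^y))$. Both $G$ and $\log u$ have bounded derivatives of every positive order. Hence so does $h_\varphi(x)=G(\log\varphi+\log u(x))$, as a function of $(x,\varphi)$. The second claim follows from (3), the bound $1/h(\eta)\le Ce^{C|\eta|}$, and the identity
$$\log h'(x)=\log\varphi-\varphi u(x)-u(-x)+h(x).$$

(d) Differentiation gives $\partial_\eta l=(Z-1)h'(\eta)/h(\eta)$ and
$$\partial_\varphi l=\partial_\varphi\log h'(x)+(Z-1)\,\partial_\varphi\log h(\eta)-Z\,\partial_\varphi\log h(x).$$
Since $h\ge\sigma^\varphi$, we have $|\partial_\varphi\log h(x)|\le|\log\sigma(x)|/(1-\sigma(x)^\varphi)\le C(1+|x|)$. At the true parameter, $Z=W_t\log2$, and $|X_t|\le C\xi_tU_t$ by (b). The bound follows.

(e) Start the recursion from zero and drive it by independent $W_t$. Part (b) is a pathwise statement, and it gives
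$$\|r_t\|_k\le C+\|W_t-1\|_k\sum_j|\psi_j|\,\sup_{u<t}\|r_u\|_k.$$
So $r_t$ and $X_t$ are bounded in $L^k$. The vector $(X_t,\dots,X_{t-p},r_t,\dots,r_{t-q})$ is a Feller Markov chain. A weak limit of the Cesàro averages of its laws is invariant and has a finite $k$th moment. Some ergodic component of this limit also has a finite $k$th moment. The two norms are elementary integrals. ∎

### Appendix B. Lemma 2

Fix $R$ with $P(U_t\le R)>1/2$. Let $\Omega_n$ be the event that $U_t\le R$ for at least $n/8$ integers $t\in[n/4,n/2]$. By the ergodic theorem, almost surely $\Omega_n$ holds for all large $n$.

*Let $G_t\in\mathscr F_{t+m-1}$ satisfy $P(G_t\mid\mathscr F_{t-1})\ge\omega$ on $\{U_t\le R\}$. The probability that $\Omega_n$ holds and $G_t$ occurs for fewer than $\omega n/(16m)$ times $t\in[n/4,n/2]$ is at most $\exp\{-\omega n/(64m)\}$.*

**Proof.** Let $\tau_1$ be the first $t\ge n/4$ with $U_t\le R$, and let $\tau_{k+1}$ be the first such $t\ge\tau_k+m$. On $\Omega_n$, the first $N=\lceil n/(8m)\rceil$ of these times are at most $n/2$.

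Each $G_{\tau_k}$ is decided by time $\tau_{k+1}-1$. The number of successes among the first $N$ therefore dominates a binomial variable with parameters $N$ and $\omega$. By Chernoff's inequality, it is below $N\omega/2$ with probability at most $e^{-N\omega/8}$. ∎

### Appendix C. Lemma 3

*Suppose $\psi_d>0$ for some $d\ge1$. There is $\nu\ge1$ such that the following holds almost surely. For every spike $x$, every $J\ge1$ and every $\epsilon>0$, there is $L_0$ such that, for all large $n$ and all integers $L\in[L_0,n^{1/(2\nu)}]$, at least $nL^{-\nu}$ times $t\in[n/4,n-J]$ satisfy*
$$U_t\le\epsilon L,\qquad |X_{t+i}-Lx_i|\le\epsilon L\quad(0\le i\le J),\qquad |\eta_{t+i}-Le_i|\le\epsilon L\quad(1\le i\le J).\tag{6}$$

**Proof.** *Step 1: following a spike.* Let $0<\zeta<\min(\epsilon,1/2)$ and consider the event
$$U_t\le\zeta L,\qquad X_t\in[Lx_0,L(x_0+\zeta)],\qquad W_{t+i}\in[w_i+\zeta,w_i+2\zeta]\quad(1\le i\le J).\tag{7}$$
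On this event, (2) and Lemma 1(b) give
$$|\eta_{t+i}-Le_i|\le CU_t+\sum_{j=1}^i|\pi_j|\,|X_{t+i-j}-Lx_{i-j}|,$$
$$|X_{t+i}-Lx_i|\le C|\eta_{t+i}-Le_i|+C\zeta L+C\log(1/\zeta).$$
Here $C$ may depend on $x$ and $J$, but not on $\zeta$ or $L$. Since $1\le U_t\le\zeta L$, induction bounds all these errors by $C\zeta\log(1/\zeta)L$. Fix $\zeta=\zeta(x,J,\epsilon)$ so small that (7) implies (6).

*Step 2: starting a spike.* Call $t$ *ready at level* $u\ge1$ if
$$U_t\le\beta u\quad\text{and}\quad h(\eta_t)\ge u/\beta.$$
This event belongs to $\mathscr F_{t-1}$. Put $\psi_0=1$, and fix $\beta$ so large that:

- $U_t\le R$ implies readiness at level 1;
- $\beta\ge1+\sum_{i=0}^{d-1}(|\psi_i|+1)$;
- $h(\psi_dL/2)\ge L/\beta$ for all $L\ge1$.

Suppose $t$ is ready at level $u$, and let $L/u$ lie in a fixed bounded subset of $[\beta/\zeta,\infty)$. Then $U_t\le\zeta L$ and $h(\eta_t)\asymp u$. The conditional density of $X_t$ at $y$ is
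$$(\log2)\,\frac{h'(y)}{h(\eta_t)}\,2^{-h(y)/h(\eta_t)}.$$
By Lemma 1(a), it is at least $c/u$ on the interval in (7), whose length is at least $\beta u$. Hence (7), and so (6), has conditional probability bounded below uniformly in $u$ and $L$.

*Step 3: climbing.* The sequence $(1,\psi_1,\psi_2,\dots)$ is a spike, with $w_i=1$ and $e_i=\psi_i$. Apply Steps 1 and 2 to it with $J=d$ and $\epsilon=\min(1,\psi_d/2)$. Let $\rho\ge2$ be the resulting value of $\beta/\zeta$, and take $L=\rho u$.

Then (6) gives $U_{t+d}\le\beta L$ and $\eta_{t+d}\ge\psi_dL/2$. Thus, if $t$ is ready at level $u$, then $t+d$ is ready at level $\rho u$ with conditional probability at least some $\omega_*\in(0,1)$. Put
$$\nu=1+\frac{\log(1/\omega_*)}{\log\rho}.$$

*Step 4: counting.* Return to general $(x,J,\epsilon)$ and the corresponding $\zeta$. For large $L$, choose $k\ge0$ with $L/\rho^k\in[\beta/\zeta,\rho\beta/\zeta)$. Starting from $U_t\le R$, apply Step 3 $k$ times and then Step 2. The event (6) occurs at time $t+kd$ with conditional probability at least $c\,\omega_*^k\ge cL^{1-\nu}$.

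This takes $m=kd+J+1=O(\log L)$ steps. For $L\ge L_0$, Lemma 2 gives at least $nL^{-\nu}$ occurrences on $\Omega_n$, except with probability at most
$$\exp(-nL^{-\nu}/4)\le\exp(-\sqrt n/4).$$
For large $n$, these occurrences lie in $[n/4,n-J]$. Sum over $L$ and apply the Borel–Cantelli lemma.

Finally, for each $J$ it suffices to treat rational $\epsilon$ and a countable dense set of initial segments of spikes. One null set therefore serves for all. ∎

### Appendix D. Proof of Theorem 2.1

Up to bounded terms, $\Lambda_n^b=\max_{t\le n}X_t^+$ and $\Lambda_n^a=\max_{t\le n}X_t^-$.

*Powers of $n$.* The moment assumption and the Borel–Cantelli lemma give $\max_{t\le n}|X_t|=o(n^{1/s})$. In Types II and III, Lemma 3 with $x_0=1$ and $L=\lfloor n^{1/(2\nu)}\rfloor$ gives $\max_{t\le n}X_t\ge L/2$.

In Type III, let $j$ be the first index with $\pi_j<0$. The spike with $x_0=1$ and all $w_i=0$ has $x_j=\pi_j$. Lemma 3 then gives $\max_{t\le n}X_t^-\ge|\pi_j|L/2$.

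*Logarithmic upper bounds.* Suppose a stationary process $u_t\ge0$ has a moment of positive order and satisfies
$$u_t\le\sum_{j\ge1}k_ju_{t-j}+C\sum_{j\ge0}\lambda^j\xi_{t-j},\qquad 0\le k_j=O(\lambda^j),\quad\sum_jk_j<1.\tag{8}$$
Choose $z\in(1,1/\lambda)$ with $\kappa=\sum_jk_jz^j<1$, and put $S_t=\sum_{i\ge0}z^{-i}u_{t-i}<\infty$. Since $S_{t-j}\le z^jS_t$, summing (8) gives
$$S_t\le\kappa S_t+C\sum_{i\ge0}z^{-i}\xi_{t-i}.$$
Therefore $u_t\le S_t=O(\log(2+|t|))$ almost surely.

In Type II, $\sum\pi_j=1-\Phi(1)/\Theta(1)<1$. By (2) and Lemma 1(b), $u_t=X_t^-$ satisfies (8) with $k_j=\pi_j$. Thus $\Lambda_n^a=O(\log n)$.

In Type I, $\sum|\psi_j|=1-\Theta(1)/\Phi(1)<1$ and $-r_t\le\eta_t^++C\xi_t$. So $u_t=\eta_t^+$ satisfies (8) with $k_j=|\psi_j|$. Lemma 1(b) now gives $|r_t|=O(\log^2(2+|t|))$, and (2) gives the same bound for $|X_t|$.

*Logarithmic lower bounds.* Let $v=\frac14\log n$. If $U_t\le R$ and $W_t\in[e^{-v}/2,e^{-v}]$, then $X_t=-v/\varphi+O(1)$. The condition on $W_t$ has probability at least $cn^{-1/4}$. Lemma 2 and the Borel–Cantelli lemma give $\Lambda_n^a\ge c\log n$.

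In Type I, let $d$ be the first index with $\pi_d\ne0$, so that $\pi_d<0$. Require in addition that $W_{t+d}\in[v,v+1]$, and that $W_{t+i}\in[1,2]$ for the other $i\in\{1,\dots,2d\}$. The joint probability is at least $cn^{-1/2}$. Equation (2) and Lemma 1(b) give, successively,
$$X_{t+i}=O(1)\quad(0<i<d),\qquad X_{t+d}=|\pi_d|v^2/\varphi+O(v),$$
$$X_{t+i}=O(v)\quad(d<i<2d),\qquad X_{t+2d}=-\pi_d^2v^2/\varphi+O(v).$$
Another application of Lemma 2 gives both lower bounds of order $\log^2n$. ∎

### Appendix E. Proofs of Theorem 3.1 and Corollary 3.2

**Proof of Theorem 3.1.** Take the exponent in condition 1 to be $1/(2\nu)$, with $\nu$ from Lemma 3. The plug-in logits are
$$X_t^{(n)}=\log\frac{\sigma(X_t)+e^{-A_n}}{\sigma(-X_t)+e^{-B_n}}=\max\{-A_n,\min(X_t,B_n)\}+O(1),$$
uniformly in $t$, once $A_n,B_n\ge0$. Solving the fitted recursion gives
$$\eta_t^{(n)}(\gamma)=\sum_{j=1}^{t-1}\pi_j(\gamma)X_{t-j}^{(n)}+O(1).$$
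This remainder depends on the initial observations, but it is uniform in $t$, $n$ and $\gamma$. Let $Q_n^{\rm pl}(\gamma)=\sum_tl(X_t^{(n)},\eta_t^{(n)}(\gamma),\varphi)$.

Evaluate $Q_n^{\rm pl}$ at a point with $\phi=0$ and $\theta=0$. Lemma 1(c) gives
$$Q_n^{\rm pl}(\widehat\gamma_n)\ge-C\sum_{t\le n}(1+|X_t^{(n)}|)\ge-CnL_n.\tag{9}$$
The last step uses the ergodic theorem if $E|X_t|<\infty$, and the clipping if $A_n\asymp B_n$.

Pass to a subsequence converging to $(\gamma^*,A,B)$. Suppose (5) fails for some $x$ and $i$ by an amount $3\Delta>0$, and put $y=\min(\bar x_i,0)$. Apply Lemma 3 with $J=i$ and $L=L_n$.

Clipping is 1-Lipschitz and does not increase absolute values. The observations before $t$ thus contribute at most $CU_t\le C\epsilon L_n$ to $\eta_{t+i}^{(n)}$. For small $\epsilon$ and large $n$, at least $nL_n^{-\nu}$ times $t$ therefore satisfy
$$\eta_{t+i}^{(n)}(\widehat\gamma_n)\le(y-2\Delta)L_n,\qquad X_{t+i}^{(n)}\ge(y-\Delta)L_n.$$
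Both bounds are negative. By Lemma 1(a), at each such time the ratio $h(X_{t+i}^{(n)})/h(\eta_{t+i}^{(n)})$, evaluated at $\widehat\gamma_n$, is at least $ce^{\varphi_*\Delta L_n}$. Here $\varphi_*=\min_\Gamma\varphi>0$. Lemma 1(c) gives
$$Q_n^{\rm pl}(\widehat\gamma_n)\le Cn-cnL_n^{-\nu}e^{\varphi_*\Delta L_n}.$$
Since $L_n\to\infty$, this contradicts (9). ∎

**Proof of Corollary 3.2.** By compactness, every limit point $\gamma^*$ extends to a limit point $(\gamma^*,A,B)$, and $\min(A,B)=1$.

(i) Here $(A,B)=(1,\infty)$. Take the spike with $x_0=M$ and all $w_i=0$. Then $\bar x_0=M$ and $\bar x_i\in[-1,0]$ for $i\ge1$. So (5) reads $\pi_i(\gamma^*)M+O(1)\ge0$. Let $M\to\infty$.

(ii) If $A$ and $B$ are finite, take $x_0=M$ and $x_1=\phi_1M$ with $M$ large. Then (5) gives $\phi_1^*B\ge-A$. The case $B=\infty$ is covered by (i), and the case $A=\infty$ is trivial.

(iii) Write $\Phi^*$ and $\Theta^*$ for the polynomials of $\gamma^*$. We first construct a family $\mathcal P$ of polynomials with three properties:

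1. each $P\in\mathcal P$ is positive on $[0,\infty)$;
2. the Taylor coefficients of each $P\Phi^*/\Theta^*$ are eventually nonpositive;
3. the linear span of $\mathcal P$ contains a monomial.

If $B=\infty$, the argument for (i) shows that $\mathcal P=\{1\}$ works.

If $B<\infty$, write $\Theta(z)(1+\tau z^q)=\sum_ic_iz^i$. Choose $\tau>0$ so that $c_q=\theta_q+\tau$ differs from every other $c_i$. Since $\theta_q>0$, this excludes only finitely many $\tau$. For $M>0$ and $x_i=Mc_i$, we have
$$\sum_ie_iz^i=M\{\Theta(z)-\Phi(z)\}(1+\tau z^q).$$
All $e_i$ are nonnegative, and $x_i>0$ implies $e_i>0$ for $i\ge1$. Thus $x$ is a spike.

Let $\mathcal P$ consist of the clipped polynomials $P_M(z)=\sum_i\min(Mc_i,B)z^i$, for $M>0$. Property 1 is clear, and property 2 is (5) for $i>2q$. The map $M\mapsto P_M$ is piecewise linear, and its derivative jumps by $-c_qz^q$ at $M=B/c_q$. This gives property 3.

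Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence $z_1$ is singular at $z_1$. By property 2, each $P\Phi^*/\Theta^*$ is therefore either a polynomial or tends to $-\infty$ at its first positive pole. We rule out the second possibility in two cases.

Suppose $\gamma^*=\gamma_0$. There is no positive pole, because $\Theta>0$ on $[0,\infty)$. So $\Theta$ divides every $P\Phi$. By property 3 and $\Theta(0)=1$, it divides $\Phi$. This contradicts Assumption A. The same argument with $P=1$ shows that the true $\pi_j$ are not all nonnegative, so the model has Type III.

Suppose $p=0$. The function $P/\Theta^*$ is positive at 0 and has no positive zero. It cannot tend to $-\infty$ at its first positive pole. So $\Theta^*$ divides every $P$, and hence divides a monomial. Thus $\Theta^*=1$. ∎

### Appendix F. Proof of Theorem 3.3

*Step 1: removing the estimated endpoints.* Let $\chi_t$ be the indicator of the $\mathscr F_{t-1}$-measurable event
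$$\max_{1\le j\le m_n}|X_{t-j}|\le K_n,\qquad\sum_{j>m_n}\lambda^j|X_{t-j}|\le1.$$
Put $Q_n(\gamma)=\sum_{t=m_n+1}^n\chi_t\ell_t(\gamma)$. Since $EX_t^2<\infty$,
$$P(\chi_t=0)\le m_nP(|X_t|>K_n)+C\lambda^{m_n}\to0.\tag{10}$$
When $\chi_t=1$, we have $U_t\le CK_n$ and $|X_t|\le CK_n\xi_t$. Lemma 1(c) then gives, uniformly near $\Gamma$,
$$\chi_t|\nabla^k\ell_t(\gamma)|\le n^{o(1)}\xi_t,\qquad0\le k\le3.\tag{11}$$

The value $\check X_t$ is the image of $X_t$ under the increasing map
$$x\mapsto x+\log\Big(1-\frac{e^{-\Lambda_n^a}}{\sigma(x)}\Big)-\log\Big(1-\frac{e^{-\Lambda_n^b}}{\sigma(-x)}\Big).$$
The first logarithm is absent in Type II. With probability tending to one, the following statements hold for all $1\le t\le n$.

- If $|X_t|\le(\log n)^{7/4}$, then $|\check X_t-X_t|\le n^{-3}$. Otherwise $|\check X_t|>K_n$. This follows from Theorem 2.1 and monotonicity.
- $\sum_{j>m_n}\lambda^j|X_{t-j}|\le n^{-3}$, by Markov's inequality and $m_n/\log n\to\infty$.
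- $|X_t|$ is not within $n^{-3}$ of $K_n$, because $X_t$ has a bounded density by Lemma 1(c).
- $\xi_t\le C\log n$. Hence $\chi_t=1$ implies $|X_t|\le C(\log n)^{5/3}$.

On this event, $T_n=\{t\in(m_n,n]:\chi_t=1\}$. The mean value theorem and Lemma 1(c) give
$$\sup_\Gamma\big(|\check Q_n-Q_n|+|\nabla\check Q_n-\nabla Q_n|\big)\le n^{-2+o(1)}.\tag{12}$$

*Step 2: identification.* Suppose that $c_0+\sum_{j\ge1}c_jX_{t-j}=0$ with positive probability, where the $c_j$ decay geometrically. Then all $c_j$ vanish. Indeed, if $j\ge1$ were the first index with $c_j\ne0$, then $X_{t-j}$ would equal an $\mathscr F_{t-j-1}$-measurable variable with positive probability. This is impossible because its conditional law is continuous.

Consequently, if $\eta_t(\gamma)=\eta_t$ with positive probability, then $\Phi_\gamma/\Theta_\gamma=\Phi/\Theta$ and the intercepts in (2) agree. Assumption A then identifies $(\alpha,\phi,\theta)$.

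Similarly, if a directional derivative of $\eta_t(\gamma)$ at $\gamma_0$ vanishes with positive probability, then $\Theta\dot\Phi=\Phi\dot\Theta$. Coprimality, the exact degrees, and $\dot\Phi(0)=\dot\Theta(0)=0$ force $\dot\Phi=\dot\Theta=0$. It follows that $\dot\alpha=0$.

The Kumaraswamy family itself is identifiable and has nonsingular information. For the latter, note that as $y\downarrow a$ the score for $\delta$ tends to $1/\delta$, while the score for $\varphi$ is unbounded.

Let $D_t(\gamma)=E[\ell_t(\gamma_0)-\ell_t(\gamma)\mid\mathscr F_{t-1}]\ge0$. By the preceding facts, the function
$$\bar D(\gamma)=E[\mathbf 1\{U_t\le R\}D_t(\gamma)]$$
is positive for $\gamma\ne\gamma_0$ and has a positive definite Hessian at $\gamma_0$. The matrix $I$ dominates this Hessian, and it is finite by Lemma 1(d).

*Step 3: a preliminary rate.* Define
$$M_n(\gamma)=\sum_t\chi_t\big\{\ell_t(\gamma)-E[\ell_t(\gamma)\mid\mathscr F_{t-1}]\big\}.$$
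By (11) and Burkholder's inequality, $E|M_n(\gamma)|^k\le n^{k/2+o(1)}$ for each $k\ge2$, uniformly in $\gamma$. Also, $\sup|\nabla M_n|=O_p(n^{1+o(1)})$ near $\Gamma$. A union bound over a grid of mesh $1/n$, with $k$ large, gives $\sup_\Gamma|M_n|=o_p(n^{3/5})$.

On $\{U_t\le R\}$, the function $D_t$ and its first three derivatives are bounded by a constant. By the ergodic theorem, equicontinuity and (10),
$$\bar D_n(\gamma)=n^{-1}\sum_t\chi_t\mathbf 1\{U_t\le R\}D_t(\gamma)$$
converges in probability to $\bar D$, uniformly and together with two derivatives. Both $\bar D_n$ and its gradient vanish at $\gamma_0$. So, with probability tending to one, $\bar D_n(\gamma)\ge c|\gamma-\gamma_0|^2$ on $\Gamma$. Using (12), we obtain
$$0\le\check Q_n(\check\gamma_n)-\check Q_n(\gamma_0)\le o_p(n^{3/5})-cn|\check\gamma_n-\gamma_0|^2.$$
Hence $|\check\gamma_n-\gamma_0|=o_p(n^{-1/5})$.

*Step 4: the limit law.* The scores $\nabla\ell_t(\gamma_0)$ are stationary, ergodic, square integrable martingale differences. Their normalized sum converges in distribution to $\mathcal N(0,I)$ (Billingsley, 1961). By (10) and dominated convergence, the martingale $n^{-1/2}\sum_t(1-\chi_t)\nabla\ell_t(\gamma_0)$ tends to zero in $L^2$. Thus
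$$n^{-1/2}\nabla Q_n(\gamma_0)\xrightarrow{\ \mathcal D\ }\mathcal N(0,I).$$

Let $I_t=E[\nabla\ell_t(\gamma_0)\nabla\ell_t(\gamma_0)^\top\mid\mathscr F_{t-1}]$. The conditional information identity and (11), followed by (10) and the ergodic theorem, give
$$\nabla^2Q_n(\gamma_0)=-\sum_t\chi_tI_t+O_p(n^{1/2+o(1)})=-nI+o_p(n).$$
By (11) and Step 3, the Hessian varies by only $O_p(n^{4/5+o(1)})$ between $\gamma_0$ and $\check\gamma_n$.

Finally, $\check\gamma_n$ is interior with probability tending to one, so $\nabla Q_n(\check\gamma_n)=o_p(1)$ by (12). Taylor's formula yields
$$\sqrt n(\check\gamma_n-\gamma_0)=I^{-1}n^{-1/2}\nabla Q_n(\gamma_0)+o_p(1),$$
which proves the theorem. ∎

## References

Alsmeyer, G., 2016. On the stationary tail index of iterated random Lipschitz functions. *Stochastic Processes and their Applications* 126, 209–233.

Alsmeyer, G., Brofferio, S., Buraczewski, D., 2023. Asymptotically linear iterated function systems on the real line. *Annals of Applied Probability* 33, 161–199.

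Barreto-Souza, W., 2026. Bounded GARCH processes. arXiv:2611.08158.

Basrak, B., Segers, J., 2009. Regularly varying multivariate time series. *Stochastic Processes and their Applications* 119, 1055–1080.

Bayer, F.M., Bayer, D.M., Pumi, G., 2017. Kumaraswamy autoregressive moving average models for double bounded environmental data. *Journal of Hydrology* 555, 385–396.

Billingsley, P., 1961. The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society* 12, 788–792.

Goldie, C.M., 1991. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability* 1, 126–166.

Hall, P., 1982. On estimating the endpoint of a distribution. *Annals of Statistics* 10, 556–568.

Hill, J.B., 2015. Robust estimation and inference for heavy tailed GARCH. *Bernoulli* 21, 1629–1669.

Kesten, H., 1973. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131, 207–248.

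Kumaraswamy, P., 1980. A generalized probability density function for double-bounded random processes. *Journal of Hydrology* 46, 79–88.

Ling, S., 2007. Self-weighted and local quasi-maximum likelihood estimators for ARMA-GARCH/IGARCH models. *Journal of Econometrics* 140, 849–873.

Pierrot, A., Pinson, P., 2023. On tracking varying bounds when forecasting bounded time series. arXiv:2306.13428.

Saulo, H., Vila, R., Vilca, F., 2026. Quantile autoregressive moving average models for ratio-based bounded time series. arXiv:2605.26052.

Smith, R.L., 1985. Maximum likelihood estimation in a class of nonregular cases. *Biometrika* 72, 67–90.

Smith, R.L., 1994. Nonregular regression. *Biometrika* 81, 173–183.

Smithson, M., Verkuilen, J., 2006. A better lemon squeezer? Maximum-likelihood regression with beta-distributed dependent variables. *Psychological Methods* 11, 54–71.
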